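\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bits per Projection, Local Gaussian Width,\\ and the Limits of Nonlinear Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Coded random projections are stored so that similarities can be estimated later, for example when candidates are re-ranked. We ask how many bits per point are needed to estimate the similarities between a query and all points of a set $T$ of unit vectors, to within $\delta$ and with probability $2/3$. The number of Gaussian projections, their encoding, and the estimator are unrestricted.

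\medskip\noindent For \textbf{every} finite $T$ and all small $\delta$, we determine this number up to a factor $O((\log\log\frac1\delta)^2)$. It is $\Gamma/\delta^2$, where $\Gamma$ is one plus the sum of the squared local Gaussian widths of $T$ over the dyadic radii down to $\delta$. The upper bound uses one variable-length scalar quantizer for all sets.

\medskip\noindent For the worst set of Gaussian width $\ell$ we also find the leading constant. Estimating all pairwise distances to within $\delta$ takes $(4+o(1))\,\ell^2\delta^{-2}\log_2\frac1\delta$ bits per point as $\ell\to\infty$ and $\delta\to0$. In sufficiently high dimension, this lower bound applies to all data-oblivious encodings. Thus none of them attains the rate $\ell^2/\delta^2$ that Plan and Vershynin conjectured for sign projections.
\end{abstract}

\section{Introduction}

A similarity search system often keeps a short code for each data vector and answers queries from the codes alone. Li, Mitzenmacher and Shrivastava~\cite{LMS} built such codes by quantizing Gaussian projections to 2 bits. They showed that a nonlinear estimator extracts considerably more from these bits than collision counting does, and they recommended it for re-ranking the candidates returned by hash tables.

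Their analysis of the estimator concerns its variance for one pair of vectors. A ranking, however, can be spoiled by the worst of many dependent estimates. How many bits are needed to control all of them? When are a few bits per projection enough, and how much could a better code or estimator save? We answer these questions in terms of the geometry of the data set.

\subsection{Data Sets and Gaussian Width}

Data vectors have unit norm. The similarity of $u$ and $v$ is $\rho=\ip uv$, and their distance is $\sqrt{2-2\rho}$. With $g$ a standard Gaussian vector, the \emph{width} and the \emph{local width} of a set $T$ are
\[
\ell(T)=\E\sup_{u\in T}\ip gu,\qquad
\ell_\epsilon=\ell_\epsilon(T)=\sup_{u\in T}\ \ell\big(T\cap B(u,\epsilon)\big).
\]
Balls are closed, so $\ell_2=\ell(T)$. The quantity that governs the number of bits is
\begin{equation}\label{eq:Gamma}
\Gamma(T,\delta)=1+\sum_{j=0}^{\lceil\log_2(1/\delta)\rceil}\ell_{2^{1-j}}(T)^2 .
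\end{equation}

We take $T$ finite. Our bounds in terms of $\Gamma$ do not involve $|T|$, and they pass to countable sets by monotone limits. The letters $c,C$ denote positive absolute constants, and $\delta$ is always below a small absolute constant. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

We use the following standard facts~\cite{Tal,Ver}.
\begin{itemize}
\item[(F1)] A union of $n$ sets in $B(0,r)$, each of width at most $\ell$, has width at most $\ell+r\sqrt{2\ln n}$.
\item[(F2)] (Sudakov) A set $U$ is covered by at most $\exp(C\ell(U)^2/\epsilon^2)$ balls of radius $\epsilon$ with centers in $U$.
\item[(F3)] (Majorizing measures) There are $U_n\subset U$ with $|U_n|\le2^{2^n}$ and $\sum_{n\ge0}2^{n/2}\operatorname{dist}(u,U_n)\le C\ell(U)$ for all $u\in U$. Consequently, if a process $Y$ has subgaussian increments with respect to the $L_2$ metric of a centered Gaussian process $X$, then $\E\sup_{u,v}|Y_u-Y_v|\le C\,\E\sup_uX_u$.
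\item[(F4)] (Chevet) If $V\subset B(0,r)$, $U\subset B(0,r')$ and $\RR$ is a standard Gaussian matrix, then $\E\sup_{z\in V,\xi\in U}\ip{z\RR}{\xi}\le C(r'\ell(V)+r\ell(U))$.
\end{itemize}

\subsection{Random Projections and Coding Schemes}

A vector $u$ is projected to $x=u\RR\in\mathbb R^k$, where $\RR$ has independent $N(0,1)$ entries. A \emph{scheme} consists of the number $k$, an encoder $\alpha:\mathbb R^k\to\{0,1\}^L$, and an estimator that takes two codes. The encoder and estimator are arbitrary measurable maps. They may depend on $T$ and on a shared random seed independent of $\RR$. In particular, the $k$ projections may be coded jointly.

A scheme \emph{re-ranks $T$ with error $\delta$} if for every unit query $v$, possibly in a larger ambient space, with probability at least $2/3$ the estimates of $\ip uv$ are within $\delta$ for all $u\in T$. Let $L(T,\delta)$ be the least $L$ for which this is possible. Sections~\ref{sec:lower} and~\ref{sec:upper} prove our main result:
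\begin{equation}\label{eq:main}
c\,\frac{\Gamma(T,\delta)}{\delta^2}\ \le\ L(T,\delta)\ \le\ C\,\frac{\Gamma(T,\delta)}{\delta^2}\Big(\log\log\frac1\delta\Big)^2 .
\end{equation}
The lower bound holds even if the estimator sees the unquantized projections of the query.

Sections~\ref{sec:other} and~\ref{sec:sharp} treat the worst set with a given width and cardinality. There the gap in \eqref{eq:main} disappears, and for pairwise distances we obtain the asymptotic constant. Section~\ref{sec:general} extends the lower bounds to encodings that do not use Gaussian projections.

\section{A Lower Bound for All Coding Schemes}\label{sec:lower}

We reveal a projected vector gradually, as the endpoint of a Brownian motion, and follow the entropy of its code. Suppose the entropy falls slowly when the remaining noise has size $\epsilon$. Then a rich cluster of radius $\epsilon$ will contain a point whose code looks correlated with an unrelated query. Every scale therefore costs bits, and the costs add.

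\subsection{Hitting Probabilities}

We first need a lower bound on the chance that a projected set meets a given region. For nonnegative correlations and $m'=m$, the next lemma is Neeman's extension~\cite{Nee} of Borell's theorem~\cite{Bor}. His argument also covers the signed case, as we now check.

\begin{lemma}\label{lem:hit}
Let $(x_u)$ be finitely many jointly Gaussian standard vectors in $\mathbb R^k$ with $\operatorname{Cov}(x_u,x_v)=m_{uv}I$. Let $(X_u)$ be jointly Gaussian $N(0,1)$ variables with covariances $m'_{uv}\ge|m_{uv}|$. If $S_u\subset\mathbb R^k$ has Gaussian measure $1-\Phi(a_u)$, then
\[
\PP(x_u\in S_u\text{ for some }u)\ \ge\ \PP(X_u>a_u\text{ for some }u).
\]
\end{lemma}

\begin{proof}
We may assume that all $a_u$ are finite. Replacing $m,m'$ by $(1-\eta)m+\eta I$ and $(1-\eta)m'+\eta I$, and letting $\eta\to0$ at the end, we may also assume that $m'$ is nonsingular.

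Let $G(a)=\PP(X_u\le a_u\text{ for all }u)$, and write its derivatives as subscripts. Then $G_{uv}\ge0$ for $u\ne v$. Conditioning on $X_u$ shows that $G_u/\phi(a_u)$ is a function of the numbers $a_v-m'_{uv}a_u$, $v\neq u$. Hence
\[
G_{uu}+a_uG_u=-\sum_{v\ne u}m'_{uv}G_{uv}.
\]
Put $J(p)=G(a)$ where $p_u=\Phi(a_u)$, and let $\phi_u=\phi(a_u)$. It follows that
\[
J_{uv}=\frac{G_{uv}}{\phi_u\phi_v}\quad(u\ne v),\qquad
J_{uu}=-\frac1{\phi_u^2}\sum_{v\ne u}m'_{uv}G_{uv}.
\]

Realize $x_u=x_u(1)$ by Brownian motions with covariances $m_{uv}$. The process $P_u(t)=\PP(x_u\notin S_u\mid x_u(t))$ is a martingale. Write $dP_u=\phi_u\ip{b_u}{dx_u}$, with $\phi_u$ evaluated at $P_u(t)$. By It\^o's formula, the drift of $J(P(t))$ for $t<1$ is
\[
\frac12\sum_{u<v}G_{uv}\Big(2m_{uv}\ip{b_u}{b_v}-m'_{uv}\big(\|b_u\|^2+\|b_v\|^2\big)\Big)\le0 .
\]
Thus $J(P(t))$ is a bounded supermartingale. It starts at $G(a)$, and as $t\to1$ it converges to the indicator that no $x_u$ lies in $S_u$.
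\end{proof}

\subsection{The Information at One Scale}

Let $W_t$ be a standard Brownian motion in $\mathbb R^k$, and let $A=\alpha(W_1)$. Write $p_s(\cdot\mid w)$ for the law of $A$ given $W_s=w$. Entropies are in nats and are conditional on the seed. Put $h=9\delta^2$ and
\[
\iota(s)=H(A\mid W_s)-H(A\mid W_{s+h}),\qquad 0\le s\le1-h .
\]
By exchangeability of increments, $\iota(s)=I(A,W_s\,;\,W_1-W_{1-h})$. Data processing then shows that $\iota$ is nondecreasing.

\begin{lemma}\label{lem:scale}
Suppose a scheme re-ranks $T$ with error at most $1.4\delta$ and failure probability at most $0.35$, where the estimator may use the projected query $y$ itself. Then, for $h\le\tau^2\le1$,
\[
\iota(1-\tau^2)\ \ge\ c\Big(1+\frac{\ell_{3\tau}(T)^2}{\tau^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $S_y$ be the set of $x$ for which the estimate from $(\alpha(x),y)$ exceeds $1.5\delta$. Put $K=10(\iota(1-\tau^2)+1)$.

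\emph{A correlated query.} Fix $s\le1-\tau^2$ and let $y=(W_{s+h}-W_s)/\sqrt h$. The pair $(W_1,y)$ has similarity $3\delta$, so $\PP(W_1\in S_y)\ge0.65$. For an independent pair this probability is at most $0.35$. Pinsker's inequality gives $\iota(s)\ge I(A;y)\ge c$.

Let $\pi_s$ be the measure of $S_y$ under $N(W_s,(1-s)I)$. Let $\pi'$ be its measure under $N(W_{s+h},(1-s-h)I)$, so that $\E\pi'\ge0.65$. Membership in $S_y$ depends on $x$ only through its code. Therefore
\[
\iota(s)=\E\,D\big(p_{s+h}(\cdot\mid W_{s+h})\,\big\|\,p_s(\cdot\mid W_s)\big)\ \ge\ \E\Big[\pi'\ln\frac1{\pi_s}\Big]-\ln2 .
\]
The expectation on the right is at least $K\big(\PP(\pi_s\le e^{-K})-0.35\big)$. Since $\iota(s)\le\iota(1-\tau^2)$, we obtain
\begin{equation}\label{eq:mass}
\PP(\pi_s>e^{-K})\ge0.55\qquad\text{for every }s\le1-\tau^2 .
\end{equation}

\emph{An orthogonal query.} Let $T_0=T\cap B(u_0,3\tau)$ with $u_0\in T$. Take orthonormal vectors $e,v$ orthogonal to $T$, and put $u_*=\sqrt{1-\tau^2}\,u_0+\tau e$. For $u\in T_0$ write
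\[
u=c_uu_*+\sqrt{1-c_u^2}\;z_u,\qquad z_u\perp u_*,\quad\|z_u\|=1 .
\]
Then $\tau^2\le1-c_u^2\le\tau^2+\|u-u_0\|^2\le10\tau^2$.

Condition on the seed, on $u_*\RR$ and on $y=v\RR$. The event $u\RR\in S_y$ now says that $z_u\RR$ lies in a certain set. Write the measure of that set as $1-\Phi(a_u)$. This random measure has the law of $\pi_s$ with $s=c_u^2$. By \eqref{eq:mass}, $\PP(a_u<\sqrt{2K})\ge0.55$ for each $u$.

Apply Lemma~\ref{lem:hit} with $m_{uu'}=\ip{z_u}{z_{u'}}$ and $m'_{uu'}=(1+m_{uu'}^2)/2$. The latter is a correlation matrix that dominates $|m|$ entrywise. Take $X$ independent of the thresholds $(a_u)$, and look only at the index where $X$ is largest. This gives
\[
0.35\ \ge\ \PP(u\RR\in S_y\text{ for some }u\in T_0)\ \ge\ 0.55\,\PP\big(\max_uX_u\ge\sqrt{2K}\big).
\]
Since $\max_uX_u$ has variance at most $1$, Chebyshev's inequality gives $\E\max_uX_u\le\sqrt{2K}+2$.

Finally, $\min_\pm\|z_u\pm z_{u'}\|^2\le2(1-m_{uu'}^2)=2\E(X_u-X_{u'})^2$. So (F3) applies to $Y_u=|\ip g{z_u}|$, and $\E\max_uY_u\le C\sqrt K$. As $|c_u-c_{u_0}|\le3\tau$,
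\[
\ell(T_0)\le3\tau+\sqrt{10}\,\tau\,\E\max_uY_u\le C\tau\sqrt K .
\]
Together with $\iota\ge c$, this proves the lemma.
\end{proof}

\subsection{Summing over Scales}

\begin{theorem}\label{thm:lower}
For every finite $T$, we have $L(T,\delta)\ge c\,\Gamma(T,\delta)/\delta^2$. This remains true if the projected query is left uncoded.
\end{theorem}

\begin{proof}
The entropies telescope, so Lemma~\ref{lem:scale} gives
\[
L\ln2\ \ge\sum_{1\le i\le1/h}\iota(1-ih)\ \ge\ c\sum_{1\le i\le1/h}\Big(1+\frac{\ell_{9\delta\sqrt i}^2}{ih}\Big).
\]
The constant terms contribute $c/\delta^2$. For a radius $\epsilon>9\delta$ in \eqref{eq:Gamma}, put $a=(\epsilon/9\delta)^2$. There are at least $a/2$ integers $i\in[a,2a]$, all at most $1/h$, and they contribute at least $c\,\ell_\epsilon^2/h$. These ranges are disjoint for different radii. The remaining radii, at most four, are covered by the term $i=1$.
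\end{proof}

In particular, every set needs at least $c\,\ell(T)^2/\delta^2$ bits.

\subsection{The 1-Bit and 2-Bit Schemes}

A \emph{$b$-bit scalar scheme} codes each projection by a partition of the line into at most $2^b$ intervals. The partitions may be random and may differ between projections. Sign projections and the scheme of~\cite{LMS} are the cases $b=1$ and $b=2$.

\begin{corollary}\label{cor:scalar}
If a $b$-bit scalar scheme re-ranks $T$ with error $\delta$, using any estimator, then
\[
k\ \ge\ \frac c{\delta^2}\max\Big\{\ell(T)^2,\ \sup_{\delta\le\epsilon\le2}\frac{\ell_\epsilon(T)^2}{2^b\epsilon}\Big\}.
\]
\end{corollary}

\begin{proof}
The first bound follows from Lemma~\ref{lem:scale} with $\tau=1$, because $\iota(0)\le I(W_1;W_h)\le Ckh$.

For the second, let $\tau^2=ih$ with $i=\lceil\epsilon^2/9h\rceil$, so that $\epsilon/3\le\tau\le C\epsilon$. Since $\iota$ is nondecreasing,
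\[
H(A\mid W_{1-\tau^2})\ge i\,\iota(1-\tau^2)\ge c\,\ell_\epsilon^2/\delta^2 .
\]
The code is determined by fewer than $k2^b$ comparisons with thresholds. Each comparison has conditional entropy at most $C\tau$. This is clear for $\tau^2>1/2$. Otherwise the coordinates of $W_{1-\tau^2}$ have bounded density, and the binary entropy of $\Phi(z)$ is integrable in $z$.
\end{proof}

If a set of width $\ell$ lies in a ball of radius $\delta$, the 2-bit scheme thus needs at least $c\,\ell^2/\delta^3$ projections, with maximum likelihood or with any other estimator.

\section{A Variable-Length Coding Scheme}\label{sec:upper}

A threshold is vulnerable because a small change in the input can cause a jump in the output. We replace the jumps by ramps that are coded accurately. The ramps are sparse, which keeps the code short. They are also spread out at all scales, which limits the effect of perturbations.

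\subsection{The Code and the Estimator}

Let $\epsilon_m=2^{-2^m}$, and let $M$ be the largest integer with $\epsilon_M\ge\delta^{1/4}$. Then $2^M\asymp\log(1/\delta)$. A projected value $x$ is coded as follows.
\begin{quote}
Record the sign of $x$ and whether $|x|<1$. If so, record the binary digits of $|x|$ in order. Stop as soon as a digit in one of the positions $2,4,8,\dots,2^M$ equals $1$. If none does, stop after $\lceil2\log_2(1/\delta)\rceil$ digits.
\end{quote}
The $k$ words are concatenated, and padded or cut to $L$ bits.

Let $E_0=(-1,1)$, and let $E_m$ be the subset on which the digits in positions $2,4,\dots,2^m$ vanish. It has length $2^{1-m}$ and consists of intervals of length $\epsilon_m$. Define
\[
q_m(x)=2^m\int_0^x\mathbf 1_{E_m},\qquad q=q_M,\qquad p=2^{-M}.
\]
The function $q$ is odd, bounded by $1$, and $(1/p)$-Lipschitz. It is constant on every interval that avoids $E_M$. Hence the code determines $q(x)$ to within $\delta^2/p$.

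For standard normal $x,y$ with correlation $\rho$, let $\mu(\rho)=\E\,q(x)q(y)$. The Hermite expansion of $\mu$ contains only odd powers, with nonnegative coefficients. So $\mu'\ge(\E q')^2\ge(2\phi(1))^2$. The estimator is
\[
\hat\rho=\mu^{-1}\Big(\frac1k\sum_{j=1}^kq(x_j)q(y_j)\Big),
\]
computed from the decoded values, with the argument clipped to the range of $\mu$.

\subsection{Increments and Nets}

The natural modulus of continuity of $q$ is the increasing, subadditive function
\[
\psi(d)=\sum_{m=0}^M2^{m/2}\min(d,\epsilon_m).
\]

\begin{lemma}\label{lem:incr}
Let $x,x'$ be single projections of unit vectors at distance $d$. Let $\zeta$ be any random variable with $|\zeta|\le|q(x)-q(x')|$. For $t\le C_1pk$, where $C_1\geq1$, the average of $k$ independent copies of $\zeta$ is within $C\sqrt{C_1}\,\psi(d)\sqrt{t/k}$ of its mean with probability at least $1-2e^{-t}$.
\end{lemma}

\begin{proof}
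Let $m\le M$ be the largest index with $d\le\epsilon_m$, or $m=0$ if there is none. If $m<M$, then $q$ and $q_m$ agree on the multiples of $2\epsilon_{m+1}<2d$. So in all cases
\[
|q(x)-q(x')|\le2^m\big(|x-x'|+4d\big)\,\mathbf 1\{[x,x']\text{ meets }E_m\}.
\]
Write $x-x'=dZ$. The midpoint $(x+x')/2$ is independent of $Z$, and has bounded density if $m\ge1$. Given $Z$, the indicator therefore has mean at most $C2^{-m}(1+|Z|)$. It follows that $\E|\zeta|^r\le r!\,2^{-m}(C2^md)^r$ for $r\ge2$.

Bernstein's inequality bounds the deviation by $Cd\big(\sqrt{2^mt/k}+2^mt/k\big)$. To finish, use $2^mt/k\le C_1$ and $2^{m/2}d\le4\psi(d)$.
\end{proof}

\begin{lemma}\label{lem:nets}
Let $\Gamma\ge\Gamma(T,\delta)$. There are sets $T_n\subset T$ with $|T_n|\le(M+1)2^{2^{n+1}}$, and numbers $\lambda_m\ge\ell_{\epsilon_m}$ with $\sum_{m\le M}2^m\lambda_m^2\le C\Gamma$, such that
\[
\sum_{n\ge0}2^{n/2}\min\big(\operatorname{dist}(u,T_n),\epsilon_m\big)\le C\lambda_m\qquad\text{for all }u\in T,\ m\le M .
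\]
\end{lemma}

\begin{proof}
Cover $T$ by the least number $N_m$ of balls of radius $\epsilon_m$ with centers in $T$. Put $\lambda_m=\ell_{\epsilon_m}+\epsilon_m\sqrt{\ln N_m}$. Apply (F3) to the part of $T$ in each ball. When $2^{2^n}\ge N_m$, let $T_n^{(m)}$ be the union of the resulting $n$-th sets. For smaller $n$, let it be a single point. The required sum is at most $C\lambda_m$ for the sets $T_n^{(m)}$, and hence also for $T_n=\bigcup_mT_n^{(m)}$.

Write $l_j=\ell_{2^{1-j}}$, a nonincreasing sequence. Applying (F2) once for each halving of the radius gives $\ln N_m\le C\sum_{j\le2^m}4^jl_j^2$. Splitting this sum at $2^{m-1}$ yields
\[
\lambda_m^2\le C\big(l_{\lfloor2^{m-1}\rfloor}^2+\epsilon_ml_0^2\big).
\]
By monotonicity of $l_j$, we conclude that $\sum_m2^m\lambda_m^2\le C\sum_{j\le2^M}l_j^2\le C\Gamma$.
\end{proof}

\subsection{Accuracy and Code Length}

\begin{theorem}\label{thm:upper}
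Let $T$ be finite and $\Gamma\ge\Gamma(T,\delta)$. Take $k=\lceil C_0M\Gamma/\delta^2\rceil$ and $L=\lceil CMk\rceil$, with suitable absolute constants. With probability at least $2/3$, the scheme above estimates all pairwise similarities in $T$ to within $\delta$. Consequently, the upper bound in \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
Put $\eta=\sqrt{M\Gamma/k}\le\delta/\sqrt{C_0}$. The constants $C$ below do not depend on $C_0$. They are chosen so that the total probability of the exceptional events is at most $1/3$. Let $u_n$ be the point of $T_n$ nearest to $u$. Choose $n_0\le n_*$ with $M\le2^{n_0}<2M$ and $pk/2<2^{n_*}\le pk$. For $n\ge n_0$ we have $\ln|T_n|\le C2^n$.

\emph{The net points.} Let $\Delta(u,v)=\frac1k\sum_jq((u\RR)_j)\,q((v\RR)_j)-\mu(\ip uv)$. By Hoeffding's inequality, $|\Delta|\le C\sqrt{M/k}$ on $T_{n_0}\times T_{n_0}$. Pass from $(u_{n-1},v_{n-1})$ to $(u_n,v_n)$ by changing one argument at a time. There are at most $\exp(C2^n)$ such changes. Since $|q|\le1$, Lemma~\ref{lem:incr} applies to each, with $t$ a large multiple of $2^n$. A union bound, Lemma~\ref{lem:nets} and Cauchy--Schwarz give, for all $u,v\in T$,
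\begin{equation}\label{eq:chain}
|\Delta(u_{n_*},v_{n_*})|\le\frac C{\sqrt k}\Big(\sqrt M+\sum_{m\le M}2^{m/2}\lambda_m\Big)\le C\eta .
\end{equation}

For $u'\in T_{n_*}$, let $I_m(u')$ be the set of $j$ for which $(u'\RR)_j$ is within $\epsilon_M$ of $E_m$. Each $j$ belongs to it with probability at most $C2^{-m}$. Since $\ln|T_{n_*}|\le Cpk$, Chernoff's bound gives
\begin{equation}\label{eq:count}
|I_m(u')|\le C2^{-m}k\qquad\text{for all }u'\in T_{n_*},\ m\le M .
\end{equation}

\emph{The residuals.} Let $V=\{u-u_{n_*}:u\in T\}$, and let $r$ be the largest norm in $V$. Lemma~\ref{lem:nets} with $m=M$ gives $\min(r,\epsilon_M)\le C\sqrt{\Gamma/k}$. This is less than $\epsilon_M$, so $r\le C\sqrt{\Gamma/k}$. By (F1),
\[
\ell(V)\le\ell_{\epsilon_M}+Cr\sqrt{pk}\le C\sqrt{p\Gamma}.
\]
Apply (F4) with $U$ the unit ball, and then with $U$ the set of vectors in $\{0,\pm1\}^k$ having at most $Cpk$ nonzero entries. The latter set has width at most $Cpk\sqrt M$. By Markov's inequality, every $z\in V\RR$ satisfies
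\begin{equation}\label{eq:resid}
\|z\|^2\le C\eta^2k,\qquad \max_{|I|\le Cpk}\sum_{j\in I}|z_j|\le Cpk\eta .
\end{equation}

Write $u\RR=x+z$ with $x=u_{n_*}\RR$. Outside $I_M(u_{n_*})$, the values $q(x_j+z_j)$ and $q(x_j)$ can differ only if $|z_j|>\epsilon_M$. Hence
\[
\frac1k\sum_j|q(x_j+z_j)-q(x_j)|\le\frac1{pk}\sum_{j\in I_M(u_{n_*})}|z_j|+\frac{\|z\|^2}{pk\,\epsilon_M}\le C\eta ,
\]
where we used $\eta\le p\,\epsilon_M$.

Combine this with \eqref{eq:chain}, the decoding error $\delta^2/p$, and the lower bound on $\mu'$. We find that $\hat\rho$ is within $C\eta+C\delta^2/p$ of $\ip{u_{n_*}}{v_{n_*}}$, which is within $2r$ of $\ip uv$. The total is at most $\delta$ if $C_0$ is large and $\delta$ is small.

\emph{The length.} The word for a value $x$ has length at most $C+C\sum_{m\le M}2^m\mathbf 1\{x\in E_m\}$. By \eqref{eq:count} and \eqref{eq:resid}, the number of coordinates of $u\RR$ in $E_m$ is at most
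\[
|I_m(u_{n_*})|+\|z\|^2/\epsilon_M^2\le C2^{-m}k .
\]
So every point of $T$ has a code of length at most $CMk$.

Finally, (F1) gives $\ell_\epsilon(T\cup\{v\})\le\ell_{2\epsilon}(T)+C\epsilon$. Adding a query therefore multiplies $\Gamma$ by at most a constant.
\end{proof}

Variable length matters. Let $T$ consist of $\lceil e^{\ell^2}\rceil$ orthonormal vectors and, orthogonal to them, a cluster of diameter $\delta$ and width about $\ell/\sqrt{\log(1/\delta)}$, where $\ell\ge1$. Then $\Gamma\asymp\ell^2$. By Corollary~\ref{cor:scalar}, every $b$-bit scalar scheme needs $kb\ge c\,\ell^2\delta^{-2}\log(1/\delta)$, whatever $b$ is. Theorem~\ref{thm:upper}, which has $L=O(M^2\Gamma/\delta^2)$, replaces this logarithm by $(\log\log\frac1\delta)^2$.

\section{Other Coding Schemes and the Worst Case}\label{sec:other}

\subsection{Earlier Bounds}

Gordon's theorem~\cite{Gor} shows that $O(\ell(T)^2/\delta^2)$ real projections suffice. Plan and Vershynin~\cite{PV} conjectured that as many sign bits suffice. Oymak and Recht~\cite{OR} and Dirksen and Stollenwerk~\cite{DS} proved upper bounds in terms of covering numbers and local widths, and Jacques~\cite{Jac} studied dithered multi-bit codes.

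Dirksen, Mendelson and Stollenwerk~\cite{DMS} disproved the conjectured rate for randomly shifted hyperplanes. They showed that a local-width term with $\delta^{-3}$ is needed. Dirksen and Strachan~\cite{DSt} disproved it on the sphere. These are the closest earlier lower bounds, and the use of rich small clusters comes from this line of work. They concern a particular code with the Hamming distance as estimator, and leave open whether another code or estimator could do better.

For arbitrary codes, Alon and Klartag~\cite{AK} gave bounds in terms of cardinality and dimension. Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS} proved a sharp $\Theta(1/\delta^2)$ bound for one Gaussian pair. The logarithmic factors in the sketching bounds of~\cite{MWY} come from a wide range of distances, whereas Lemma~\ref{lem:scale} uses only the similarities $0$ and $3\delta$. Following conditional probabilities along a Brownian path is a familiar method in the study of noise stability; see~\cite{Eld}.

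\subsection{Sets of Given Width and Cardinality}

Let $L^*=L^*(N,\ell,\delta,\beta)$ be the least length of a single scheme with the following property. For every set of at most $N$ unit vectors with width at most $\ell$, all pairwise \emph{distances} are estimated to within $\delta$, except with probability $\beta$. We allow $N=\infty$. Since widths never exceed $\sqrt{2\ln N}$, the natural range is $\ln N\ge\ell^2$. Put
\[
\sigma=\max\big\{\delta,\ \ell/\sqrt{\ln N}\big\}\le1 .
\]

\begin{theorem}\label{thm:worst}
Assume $\ln N\ge\ell^2$.
\begin{itemize}
\item[(i)] If $\beta=1/3$ and $\ell\ge C$, then $L^*\asymp\ell^2\delta^{-2}\log(2/\sigma)$.
\item[(ii)] For every fixed $\beta\in(0,1)$, as $\ell\to\infty$ and $\sigma\to0$,
\[
L^*=(4+o(1))\,\frac{\ell^2}{\delta^2}\log_2\frac1\sigma .
\]
\end{itemize}
\end{theorem}

Thus a constant number of bits for each of Gordon's $\ell^2/\delta^2$ projections is enough exactly when $\sigma$ is bounded below.

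The extra logarithm occurs for familiar sets. Let $n\ge4$ and $D\ge(n/\delta^2)^2$. The $n$-sparse unit vectors in $\mathbb R^D$ have $\Gamma\asymp n\log D$. The unit vectors with $\|u\|_1\le\sqrt n$ have the same order of width, but they have $\ell_\epsilon\asymp\sqrt{n\log D}$ for all $\epsilon\ge\delta$. To see this, perturb a coordinate vector by flat vectors with about $n/\epsilon^2$ nonzero entries. By Theorems~\ref{thm:lower} and~\ref{thm:worst}, re-ranking these approximately sparse vectors costs $\Theta(n\log D\cdot\delta^{-2}\log\frac1\delta)$ bits.

\begin{proof}[Proof of the lower bound in (i)]
Let $T=\{\sqrt{1-\sigma^2}\,e_0+\sigma e_i:1\le i\le\lceil e^{\ell^2/8\sigma^2}\rceil\}$, with orthonormal $e_i$. Together with any query, it has at most $N$ points and width at most $\ell$. It has $\ell_\epsilon(T)\ge c\ell$ for all $\epsilon\ge\sqrt2\sigma$. Distances to within $\delta$ give similarities to within $2\delta$, so Theorem~\ref{thm:lower} applies.
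\end{proof}

\subsection{Quantization with Random Offset}

The upper bounds come from the code of Datar et al.~\cite{Dat}, with a nonlinear estimator. We use Gordon's inequality in the following form~\cite{Gor,ORS}. For $V\subset B(0,2)$, with probability at least $1-Ce^{-ct^2}$,
\[
\sup_{z\in V}\big|\,\|z\RR\|-\sqrt k\,\|z\|\,\big|\le\ell(V)+t .
\]

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:worst}]
Fix a small $\eta>0$. Take $k=\lceil(2\ell+C_\beta)^2/((1-\eta)\delta)^2\rceil$ and bin width $w=\eta^3\sigma$. Code $x_j$ by $\hat x_j=w\lfloor(x_j+o_j)/w\rfloor$, with shared independent offsets $o_j$ uniform on $[0,w]$.

Apply Gordon's inequality to $T$ and to $T-T$, which has width at most $2\ell$. With probability $1-\beta/2$, every projected point has norm at most $2\sqrt k$, and every pair at distance $d$ has $\tilde d=\|x-y\|/\sqrt k$ within $(1-\eta)\delta$ of $d$. At most $(C/w)^k$ codes arise from points of norm at most $2\sqrt k$. So $L\le k\log_2(C/w)$, which gives both claimed lengths.

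Let $S=\|\hat x-\hat y\|^2/k$. If $\sigma=\delta$, then $|\sqrt S-\tilde d|\le w$, and $\sqrt S$ is an adequate estimator.

Otherwise $\sigma=\ell/\sqrt{\ln N}$. Given $x_j-y_j$, the difference $\hat x_j-\hat y_j$ is its unbiased random rounding to $w\mathbb Z$. Hence $\E S=\nu(d)$, where $\nu(d)$ is the $N(0,d^2)$ mean of the piecewise linear interpolant of $t^2$ on $w\mathbb Z$. So $\nu$ is convex, with $\nu'(0)=w\sqrt{2/\pi}$. The Fourier series of the interpolation error gives
\[
\nu(d)=d^2+w^2\Big(\frac16-\sum_{n\ge1}\frac{e^{-2\pi^2n^2d^2/w^2}}{\pi^2n^2}\Big).
\]
Therefore $\nu'(d)\ge\max(2d,w/2)$.

The difference $S-\tilde d^2$ is an average of $k$ independent terms with subgaussian norm at most $Cw(d+w)$. By a union bound, with probability $1-\beta/2$ it is within $C_\beta\eta^3(d+w)\delta$ of its mean for all pairs.

Let $d'=d\pm\delta$, with the sign of $\tilde d-d$, and suppose $d'\ge0$. Then
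\[
|\tilde d^2-d^2|\le(1-\eta^2)|d'^2-d^2|\le(1-\eta^2)|\nu(d')-\nu(d)| .
\]
Moreover, $|\nu(d\pm\delta)-\nu(d)|\ge\delta\max(d,w/2)$ whenever $d\pm\delta\ge0$. For small $\eta$, it follows that $S\le\nu(d+\delta)$, and that $S\ge\nu(d-\delta)$ if $d\ge\delta$. So $\nu^{-1}(S)$ is within $\delta$ of $d$.
\end{proof}

\section{The Optimal Constant}\label{sec:sharp}

We now prove the lower bound in Theorem~\ref{thm:worst}(ii). Clusters will be placed around both vectors of a pair, and each will move the apparent distance by slightly more than $\delta/2$.

Fix a small $\eta>0$ and a value of the seed. The constants in $O(\eta)$ are absolute, and $o(1)$ refers to the limit in the theorem. In this section $h=(1+C_1\eta)\delta^2/4$, for a large absolute constant $C_1$. A \emph{level} is an integer $i$ with $\sigma^2\le ih\le\eta^2$. Put
\[
K_i=\frac{(1-\eta)\ell^2}{2ih},\qquad
K=\sum_iK_i=(1-\eta+o(1))\,\frac{\ell^2}h\ln\frac1\sigma .
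\]
A \emph{random level} equals $i$ with probability $K_i/K$. It suffices to show that every scheme with $L\ln2\le(1-2\eta)K$ fails.

\begin{lemma}\label{lem:shift}
Assume $L\ln2\le(1-2\eta)K$. Fix $c_0>0$ and a sign, and let $\sigma$ be small enough. Let $(x,y)$ be a projected pair with similarity $r\in[1-2\eta,1-\eta/2]$. Let $Y$ be generated from $y$ and independent randomness, and suppose $\PP((\alpha(x),Y)\in\mathcal S)\ge c_0$.

For a random level $i$, let $x_l=\tilde W+\sqrt{ih}\,Z_l$ for $1\le l\le\lceil e^{K_i}\rceil$. Here the $Z_l$ are standard Gaussian and independent of everything else, $\tilde W\sim N(0,(1-ih)I)$ is jointly Gaussian with $y$, and $\operatorname{Cov}(\tilde W,y)=r_iI$. There are numbers
\[
r_i=r\pm(1+O(\eta))\sqrt{h(1-r^2)},
\]
with the chosen sign and not depending on the encoder, such that $(\alpha(x_l),Y)\in\mathcal S$ for some $l$ with probability at least $c_0\eta/2$.
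\end{lemma}

\begin{proof}
Realize $x=W_1$ and $y=W_{r^2}/r$ on one Brownian path, and put $A=\alpha(x)$. Let $Q$ be the law conditioned on $(A,Y)\in\mathcal S$. Its density is at most $1/c_0$.

For level $i$, put $s=1-ih$ and $t=s+h$. We can write
\[
y=\frac rtW_t+\sqrt{1-\frac{r^2}t}\;z,\qquad W_s=\frac stW_t+\sqrt{\frac{sh}t}\;z',
\]
where each of $z,z'$ is standard Gaussian and independent of $(W_t,A)$. Define
\[
\tilde W=\frac stW_t\pm\sqrt{\frac{sh}t}\;z .
\]
Since $1-s\le\eta^2$ and $1-r^2\ge\eta/2$, its covariance with $y$ has the stated form.

\emph{Comparing $\tilde W$ with $W_s$.} Let $F(a,w)=\sqrt{2\ln(1/p_s(a\mid w))}$. A standard Gaussian vector conditioned on an event of probability $\pi$ has mean of norm at most $\sqrt{2\ln(1/\pi)}$. Hence $\|\nabla_w\ln p_s\|\le F/\sqrt{1-s}$, so $F$ is $(1-s)^{-1/2}$-Lipschitz in $w$.

Given $(W_t,A)$, the variables $F(A,\tilde W)$ and $F(A,W_s)$ thus have the same mean. Each has variance at most $1/i$, by the Poincar\'e inequality. Their distance in $L_2(Q)$ is therefore at most $2/\sqrt{c_0i}$. Put
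\[
a_i=\E_Q\ln\frac1{p_{1-ih}(A\mid W_{1-ih})},\qquad
\tilde a_i=\E_Q\ln\frac1{p_s(A\mid\tilde W)} .
\]
Since $\E[1/p_s(A\mid W_s)]\le2^L$, Jensen's inequality gives $0\le a_i\le\Lambda:=L\ln2+\ln(1/c_0)$. We obtain
\[
\tilde a_i\le a_i+2\sqrt{\frac{2\Lambda}{c_0i}}+\frac2{c_0i}.
\]

\emph{The chance of a hit.} Let $\pi_i=p_s(\{a:(a,Y)\in\mathcal S\}\mid\tilde W)$. Given $(W_t,z,Y)$, the code $A$ has law $p_t(\cdot\mid W_t)$. So
\[
\E\Big[\mathbf 1\{(A,Y)\in\mathcal S\}\,\frac{p_s(A\mid\tilde W)}{\pi_i\,p_t(A\mid W_t)}\Big]\le1 .
\]
Jensen's inequality under $Q$ gives $\E_Q\ln(1/\pi_i)\le\tilde a_i-a_{i-1}+\ln(1/c_0)$. Sum over the levels, of which there are at most $1/h$. The $a_i$ telescope, and $K\gg1/h$, so
\[
\sum_i\E_Q\ln\frac1{\pi_i}\le\Lambda+O_{c_0}\big(\sqrt{\Lambda/h}+1/h\big)\le(1-\eta)K .
\]

For a random level, the $Q$-mean of $K_i^{-1}\ln(1/\pi_i)$ is thus at most $1-\eta$. By Markov's inequality, $\pi_i\ge e^{-K_i}$ has $Q$-probability at least $\eta$, and hence unconditioned probability at least $c_0\eta$. On this event, one of the $\lceil e^{K_i}\rceil$ conditionally independent codes is a hit with probability at least $1-1/e$.
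\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:worst}(ii)]
Start with a pair $(x,y)$ of similarity $1-\eta$, at distance $d_0=\sqrt{2\eta}$. Let $\hat d$ be the estimate. One of the events $\{\hat d\ge d_0\}$ and $\{\hat d<d_0\}$ has probability at least $1/2$. Choose the sign $+$ in the first case and $-$ in the second.

Apply Lemma~\ref{lem:shift} with $Y=\alpha(y)$. With probability at least $\eta/8$ over the level $i$, the event occurs for some $x_l$ with probability at least $\eta/8$.

For such $i$, apply the lemma again with $c_0=\eta/8$ and the same sign, this time replacing $y$ by a cluster. The other vector of the pair is now $\tilde W/\sqrt{1-ih}$, and $Y$ is the list of codes of the first cluster. The event is that the estimate lies on the chosen side of $d_0$ for some member of that list.

Every pair taken from the two clusters has similarity
\[
1-\eta\pm2(1+O(\eta))\sqrt{2\eta h}.
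\]
Its distance is $d_0\mp2(1+O(\eta))\sqrt h$. For large $C_1$, this differs from $d_0$ by more than $\delta$, in the direction opposite to the estimate.

The two clusters are the projections of a set of unit vectors that depends only on the two levels and the sign. Choose all three at random. For every value of the seed, the scheme then fails with probability at least $\eta^3/256$.

Now take $n$ independent such sets in orthogonal subspaces, where $n=n(\eta,\beta)$ satisfies $(1-\eta^3/256)^n<1-\beta$. Their projections are independent, so the scheme fails on their union with probability greater than $\beta$. Averaging over the seed shows that the same is true for one fixed union.

This union is admissible. Each cluster has at most $\lceil\sqrt N\rceil$ points and width at most $\sqrt{(1-\eta)\ell^2+2}$. By (F1), for large $\ell$ the union has width strictly less than $\ell$, and it has at most $N$ points. Letting $\eta\to0$ completes the proof.
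\end{proof}

\section{Beyond Gaussian Projections}\label{sec:general}

A \emph{data-oblivious encoding} in dimension $D$ is any random measurable map from the unit sphere of $\mathbb R^D$ to $\{0,1\}^L$, drawn independently of the data. Its estimator may know the map. This includes structured projections, vector quantizers, and estimators that use the projection matrix.

\begin{corollary}
The lower bounds of Theorem~\ref{thm:worst} hold for data-oblivious encodings in all sufficiently large dimensions. In such dimensions, the bound $L\ge c\,\Gamma(T,\delta)/\delta^2$ also holds for any data-oblivious encoding that re-ranks, with error $\delta$, every set whose pairwise distances are within a factor $2$ of those of $T$.
\end{corollary}

\begin{proof}
Take $k=D$ Gaussian projections and apply the given encoding to $x/\|x\|$. This is a scheme in our sense. For a fixed finite set, the Gram matrix of the normalized projections converges in probability to the original one as $D\to\infty$. So do the distances and the width. The resulting scheme therefore has error $\delta+o(1)$ and failure probability at most $o(1)$ larger.

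Each lower-bound proof uses finitely many test sets, none depending on $k$. Each also leaves strict slack in the error, in the failure probability and, for Theorem~\ref{thm:worst}, in the width. So the proofs apply once $D$ is large enough.
\end{proof}

\section{Conclusion}

The storage needed for uniformly accurate similarities is governed by the local widths of the data set. A scale $\epsilon$ costs at least a constant times $\ell_\epsilon^2/\delta^2$ bits under any code and any estimator, and the costs of different dyadic scales add.

When the local widths decay geometrically, only the coarsest scales matter. When they do not decay, ordinary rounding of Gaussian projections is asymptotically optimal for the worst sets, including the leading constant for distances. Between these cases, a variable-length code can beat every fixed-length scalar quantizer by nearly a logarithmic factor.

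We have not removed the factor $(\log\log\frac1\delta)^2$ from \eqref{eq:main}. It remains open whether $\Gamma/\delta^2$ itself, or a slightly larger quantity, is the exact order for every set.

\begin{thebibliography}{99}\small
\bibitem{AK} N.~Alon and B.~Klartag. Optimal compression of approximate inner products and dimension reduction. In \emph{FOCS}, 2017.
\bibitem{Bor} C.~Borell. Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Z. Wahrsch. Verw. Gebiete}, 70, 1985.
\bibitem{Dat} M.~Datar, N.~Immorlica, P.~Indyk, and V.~Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. In \emph{SoCG}, 2004.
\bibitem{DMS} S.~Dirksen, S.~Mendelson, and A.~Stollenwerk. Sharp estimates on random hyperplane tessellations. arXiv:2201.05204, 2022.
\bibitem{DS} S.~Dirksen and A.~Stollenwerk. Binarized Johnson--Lindenstrauss embeddings. arXiv:2009.08320, 2020.
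\bibitem{DSt} S.~Dirksen and N.~Strachan. A resolution of the Gaussian hyperplane tessellation conjecture on the sphere. Preprint, 2025.
\bibitem{Eld} R.~Eldan. A two-sided estimate for the Gaussian noise stability deficit. \emph{Invent. Math.}, 201, 2015.
\bibitem{Gor} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In \emph{Geometric Aspects of Functional Analysis}, 1988.
\bibitem{HLPS} U.~Hadar, J.~Liu, Y.~Polyanskiy, and O.~Shayevitz. Communication complexity of estimating correlations. In \emph{STOC}, 2019.
\bibitem{Jac} L.~Jacques. A quantized Johnson--Lindenstrauss lemma: the finding of Buffon's needle. \emph{IEEE Trans. Inform. Theory}, 61, 2015.
\bibitem{LMS} P.~Li, M.~Mitzenmacher, and A.~Shrivastava. 2-bit random projections, nonlinear estimators, and approximate near neighbor search. arXiv:1602.06577, 2016.
\bibitem{MWY} M.~Molinaro, D.~Woodruff, and G.~Yaroslavtsev. Beating the direct sum theorem in communication complexity with implications for sketching. In \emph{SODA}, 2013.
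\bibitem{Nee} J.~Neeman. A multidimensional version of noise stability. \emph{Electron. Commun. Probab.}, 19, 2014.
\bibitem{OR} S.~Oymak and B.~Recht. Near-optimal bounds for binary embeddings of arbitrary sets. Preprint, 2015.
\bibitem{ORS} S.~Oymak, B.~Recht, and M.~Soltanolkotabi. Sharp time--data tradeoffs for linear inverse problems. \emph{IEEE Trans. Inform. Theory}, 64, 2018.
\bibitem{PV} Y.~Plan and R.~Vershynin. Dimension reduction by random hyperplane tessellations. \emph{Discrete Comput. Geom.}, 51, 2014.
\bibitem{Tal} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
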